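# UNIVERSAL EXTREMES OF THE PARAMETRIC MOTION OF THE SOFT EDGE, AND THE NUMERICAL RANGE OF COMPLEX RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear combinations of finitely many complex Hermitian Wigner matrices, with all moments bounded and the covariance of independent GUE matrices. The vector of coefficients runs over a fixed closed submanifold of the unit sphere. We prove that the maximum and the minimum of the largest eigenvalue over this manifold, suitably normalized, converge to independent Gumbel variables. The normalizations are explicit and depend only on the dimension and volume of the manifold. For a circle we obtain the joint limit law of the numerical radius and the inner numerical radius of a matrix with independent complex entries, under the corresponding moment assumptions. This solves a problem posed by Bao and Cipolloni.

---

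The largest eigenvalue of a random Hermitian matrix is one of the best understood quantities in random matrix theory. Its fluctuations follow the Tracy–Widom law [1] for a wide class of ensembles. When the matrix depends on an external parameter, one would like an equally universal description of the motion of this eigenvalue.

Simons and Altshuler [2] found that parametric correlations in the bulk become universal when the parameter is rescaled by the root mean square level gradient. Macêdo [3] carried this to the soft edge of the unitary ensembles. Using the free-fermion form of Dyson's Brownian motion, he computed the two-point function and showed that level gradients remain Gaussian. His kernel later reappeared in the Airy process, which is also the edge limit of time-dependent Wigner matrices [4].

These results are local, whereas many questions concern the extreme positions of the level over the whole parameter space. The basic example is the numerical range $\{\langle\psi,X\psi\rangle:|\psi|=1\}$ of a matrix $X$. The largest and smallest distances $r_{\rm out}$ and $r_{\rm in}$ from the origin to its boundary are, when it contains the origin, the maximum and minimum of $\lambda_{\max}({\rm Re}(e^{i\varphi}X))$ over $\varphi$. For Ginibre matrices the numerical range tends to the disc of radius $\sqrt2$ [5]. For independent complex entries, Bao and Cipolloni [6] found the leading corrections to both radii, in analogy with the law of the fractional logarithm for minors [7]. They asked for the remaining terms and for the fluctuations (Remark 1.2 of [6]).

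Our objective is to answer this question, for unitary symmetry and any fixed number of parameters. The difficulty is that a smooth family is not Markovian, so the Brownian motion model describes only two parameter values at a time. We first show that distant regions of parameter space may nevertheless be treated as independent. We then count rare excursions by their volume, following Berman and Aldous [8]. High excursions turn out to be balls. Deep excursions press the levels against a wall, and their shape is governed by the *hard* edge.

Let $H_1,\dots,H_k$ be $N\times N$ Hermitian matrices, with $k$ fixed. We assume that the vectors $h_{ij}=\sqrt N((H_\alpha)_{ij})_{\alpha\le k}$, $i\le j$, are independent and centred, with $\mathbb E|h_{ij}|^n\le C_n$ for all $n$. We also assume that their real and imaginary parts have the same covariance as in the *Gaussian case*, where the $H_\alpha$ are independent GUE matrices with entries of variance $1/N$.

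Let $M$ be a fixed compact smooth submanifold of the unit sphere of $\mathbb R^k$, without boundary, of dimension $d\ge1$ and volume $|M|$. Put
$$H(u)=\sum_\alpha u_\alpha H_\alpha,\qquad A(u)=N^{2/3}(H(u)-2). \tag{1}$$
The eigenvalues of $A(u)$ are $a_1\ge a_2\ge\cdots$, and $a(u)=a_1$. Distances, gradients and volumes on $M$ are measured after dilation by $N^{1/6}$, so that ${\rm vol}\,M=N^{d/6}|M|$. This is the rescaling of refs. [2,3].

We need the Bessel kernel and an associated series,
$$K_B(b,b')=\int_0^1J_0(2\sqrt{b\tau})J_0(2\sqrt{b'\tau})\,d\tau, \tag{2a}$$
$$T(\nu)=1+\sum_{n\ge1}\frac1{n!}\int_{y\in\mathbb R_+^n,\ |y|\le\nu}\det[K_B(-y_i,-y_j)]\,dy . \tag{2b}$$
Here $|y|$ is the Euclidean norm. We shall see that $T$ extends to an entire function and that $\kappa_d=T^{(d)}(0)$ is positive. For high and deep excursions, respectively, define
$$\ell_+=\frac1{2\sqrt x},\qquad p_+=\frac{e^{-4x^{3/2}/3}}{16\pi x^{3/2}},\qquad c_+=(2\pi)^{-d/2}, \tag{3a}$$
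$$\ell_-=\frac4{s^2},\qquad p_-=2^{1/24}e^{\zeta'(-1)}s^{-1/8}e^{-s^3/12},\qquad c_-=\kappa_d(2\pi)^{-d/2}, \tag{3b}$$
where $\zeta$ is Riemann's function. Let $x_N$ and $s_N$ be the largest solutions of
$$c_\pm\,p_\pm\,\ell_\pm^{-d}\,{\rm vol}\,M=1 . \tag{3c}$$
Thus $x_N\sim(\frac d8\log N)^{2/3}$ and $s_N\sim(2d\log N)^{1/3}$. With $\ell_\pm$ evaluated at these points, set
$$Y_+(u)=\frac{a(u)-x_N}{\ell_+},\qquad Y_-(u)=\frac{-s_N-a(u)}{\ell_-}. \tag{4}$$
For a pair $y=(y_+,y_-)$ of continuous functions on $M$, let $\mathcal C(U,y)$ be the event that $Y_\pm\le y_\pm$ throughout $U\subset M$. We shall prove that the probability of $\mathcal C(M,y)$ tends to $\exp(-|M|^{-1}\int_M(e^{-y_+}+e^{-y_-}))$.

We begin with known facts about a single matrix. We write $F\prec F'$, or $F=O_\prec(F')$, if $|F|\le N^\epsilon F'$ with probability $1-O(N^{-D})$ for all $\epsilon,D>0$. By rigidity [9], $a_j\prec1$ for fixed $j$, and the eigenvalue counting function is uniformly within $O_\prec(1)$ of the semicircle prediction. The isotropic law [9] gives, for deterministic unit vectors $e,e'$,
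$$\langle e,(z_0-H(u))^{-1}e'\rangle=\langle e,e'\rangle+O_\prec(N^{-1/3}),\qquad z_0=2+iN^{-2/3}. \tag{5}$$

In the Gaussian case put $r_u(z)={\rm Tr}(z-A(u))^{-1}-N^{1/3}$. The optimal local law [10] bounds the $n$th moment of $|r_u(z)+\sqrt z|$ by $(Cn)^{n/2}({\rm Im}\,z)^{-n}$ when $\max(1,{\rm Re}\,z)\le{\rm Im}\,z$ and $|z|\le\log N$. Hence, for each such $z$, with probability at least $1-N^{-D}$,
$$|r_u(z)+\sqrt z|\le C_D\sqrt{\log N}/{\rm Im}\,z . \tag{6}$$

The rescaled GUE kernel $K_N(y,z)$ is the symmetrization of $\int_0^\infty\phi_N(y+\tau)\phi_{N-1}(z+\tau)d\tau$, where $\phi_N,\phi_{N-1}$ are rescaled Hermite functions. By their uniform asymptotics [12], both equal ${\rm Ai}(y)+O(N^{-1/4}e^{-\max(y,0)/2})$ for $y\ge-\log N$. Consequently
$$K_N-K_{\rm Ai}=O(N^{-1/5})\quad\text{on }(-\log N,\infty). \tag{7}$$
This holds pointwise, in $L^2$ of one variable, and in trace norm.

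From now on $x=x_N+O(\ell_+)$ and $s=s_N+O(\ell_-)$. Estimates are uniform in such $x,s$ and in $u$. In the Gaussian case the events $\mathcal K_+=\{a>x\}$ and $\mathcal K_-=\{a<-s\}$ satisfy
$$\mathbb P(\mathcal K_\pm)=(1+o(1))\,p_\pm=N^{-d/6+o(1)}. \tag{8}$$
For $\mathcal K_+$ this is the moderate deviation theorem of [11], valid for $1\ll x\ll N^{4/15}$. For $\mathcal K_-$ we use two facts about the Airy operator on $(-s,\infty)$: $\det(1-K_{\rm Ai})\sim p_-$ [13], and $\|(1-K_{\rm Ai})^{-1}\|\le e^{Cs^{3/2}}$ [14]. The last bound is $N^{o(1)}$, so (7) gives $\det(1-K_N)\sim\det(1-K_{\rm Ai})$.

Our first task is to reduce the problem to the Gaussian case. Let $\mathcal N$ be an $N^{-2}$-net of $U$ of polynomial size. Put $\theta=(\log N)^2$, $x_u^+=x_N+\ell_+y_+(u)$ and $x_u^-=-s_N-\ell_-y_-(u)$, and define
$$\Phi(L)=\exp\Big(-\sum_{u\in\mathcal N}\big[e^{\theta(L_u-x_u^+)}+e^{\theta(x_u^--L_u)}\big]\Big). \tag{9}$$
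The absolute values of all its partial derivatives of order $n$ sum to at most $C_n\theta^n$.

We take either $L_u=a(u)$ or $L_u=\theta^{-1}\log Z_u$, where $Z_u={\rm Tr}\,e^{\theta A(u)}$. These differ by at most $\theta^{-1}\log N=o(\ell_\pm)$. Also, $a$ is $N$-Lipschitz with overwhelming probability. Therefore, for either choice and every fixed $\eta>0$,
$$\mathbb P(\mathcal C(U,y-\eta))-o(1)\le\mathbb E\Phi\le\mathbb P(\mathcal C(U,y+\eta))+o(1). \tag{10}$$

**Lemma 1.** *For $L_u=\theta^{-1}\log Z_u$, the expectation $\mathbb E\Phi$ differs from its Gaussian value by $O(N^{-1/6+\epsilon})$ for every $\epsilon>0$.*

*Proof.* We use the replacement method, in the continuous form of ref. [15]. Independently for each $i\le j$, keep $h_{ij}$ with probability $\tau$ and otherwise replace it by a Gaussian vector. Our assumptions hold uniformly in $\tau$.

Fix $u$ and put $\eta_0=N^{-2/3}/\theta$, $f(z)=e^{(z-2)/\eta_0}$ and $G=(z-H(u))^{-1}$. The derivatives of $Z={\rm Tr}f(H(u))$ in a Hermitian direction $E$ are
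$$Z^{(n)}/Z=(n-1)!\int{\rm Tr}(GE)^n\,d\mu,\qquad d\mu=\frac{f'(z)\,dz}{2\pi iZ}. \tag{11}$$
The contour bounds the half-strip ${\rm Re}\,z\le\lambda_{\max}+\eta_0$, $|{\rm Im}\,z|\le\eta_0$. The measure $\mu$ has bounded variation and total mass zero. Its part with ${\rm Re}\,z<\lambda_{\max}-N^{-2/3+\epsilon}$ is exponentially small.

On the rest of the contour (5) persists, up to a factor $N^{C\epsilon}$. This follows from $G(z)-G(z_0)=(z_0-z)G(z)G(z_0)$ and $|G(z_0)e|^2=N^{2/3}|{\rm Im}\langle e,G(z_0)e\rangle|$. Thus $\Pi_u=\int(G-1)d\mu$ satisfies $\langle e,\Pi_ue'\rangle\prec N^{-1/3}$.

Let $E=(E_\alpha)$ perturb only the entries $(i,j)$ and $(j,i)$. Expand (11) around $G=1$. The constant term integrates to zero, and the chain rule gives
$$\Phi^{(n)}=n!\sum_u\frac{\partial\Phi}{\partial\log Z_u}{\rm Tr}\big(\Pi_uE(u)^n\big)+O_\prec(N^{-2/3}\|E\|^n)\prec N^{-1/3}\|E\|^n. \tag{12}$$
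These bounds remain valid, uniformly, if the entry $(i,j)$ is first changed by $O(N^{-1/2+\epsilon})$. Indeed, the resolvent expansion preserves (5) and excludes new eigenvalues above $2+N^{-2/3+\epsilon}$, while interlacing bounds $\lambda_{\max}$ from below. On the exceptional events, (11) gives deterministic polynomial bounds.

Now $\partial_\tau\mathbb E\Phi$ is the sum over $i\le j$ of the effect of replacing $h_{ij}$. Expand each term around $h_{ij}=0$. Orders zero to two cancel, and the fourth-order remainders total $O_\prec(N^{-1/3})$. At the same cost, the third derivative may be evaluated at the interpolating matrix itself, with $E$ an independent copy of the original entry.

The error term of (12) then totals $O_\prec(N^2N^{-3/2}N^{-2/3})=O_\prec(N^{-1/6})$. The main terms combine into ${\rm Tr}(\Pi_u\Theta_u)$, where $\Theta_u=\sum_{i\le j}\mathbb E\,E(u)^3$. This matrix is deterministic and has entries $O(N^{-3/2})$, so its trace norm is $O(1)$. Hence ${\rm Tr}(\Pi_u\Theta_u)\prec N^{-1/3}$. ∎

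In Lemmas 2–7 the matrices are Gaussian. Fix a small $\gamma>0$ and cut the dilated space $\mathbb R^k$ into cubes of side $N^{2\gamma}$. By averaging over translations, we can arrange that only a fraction $O(N^{-\gamma})$ of $M$ lies within $2N^\gamma$ of the faces. A *block* consists of the points of $M$ in one cube that are farther than $N^\gamma$ from its faces.

**Lemma 2.** *Let $U$ be the union of the blocks and let $L_u=a(u)$. Then $\mathbb E\Phi$ changes by $o(1)$ if on each block $B$ the family $H$ is replaced by an independent copy $H^B$.*

*Proof.* Let $\psi,\psi'$ be the top eigenvectors of jointly Gaussian GUE matrices $H,H'$ with correlation $\rho\in[-1,1-N^{-1/3+\gamma}]$. We claim that
$$|\langle\psi,\psi'\rangle|^2\prec N^{-1}(1-\rho)^{-3}. \tag{13}$$
We use the method of characteristics [16]. Run a Hermitian Brownian motion $H_\tau$, with entry variance $\tau/N$, from $H_0=\rho H$ to $H_{1-\rho^2}=H'$. Let $\eta=N^{-2/3+\epsilon}$ with $\epsilon<\gamma$. Let $m=-1+O(\sqrt\eta)$ be the semicircle Stieltjes transform at $2+i\eta$. Put
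$$z_\tau=-1/m-(\rho^2+\tau)m,\qquad\eta_\tau={\rm Im}\,z_\tau,\qquad G=(H_\tau-z_\tau)^{-1}.$$
The path $z_\tau$ ends at $2+i\eta$. Itô's formula gives $dG=-G\,dH_\tau\,G+(N^{-1}{\rm Tr}\,G-m)G^2d\tau$. Since $H_\tau$ is a multiple of a GUE matrix, rigidity gives $N^{-1}{\rm Tr}\,G-m\prec(N\eta_\tau)^{-1}$.

Let $I={\rm Im}\langle\psi,G\psi\rangle=\eta_\tau|G\psi|^2$. The integrated drift and the quadratic variation of $\log I$ are both
$$O_\prec\Big(\int\frac{d\tau}{N\eta_\tau^2}\Big)=O_\prec\Big(\frac1{N\eta\,{\rm Im}\,m}\Big)=O_\prec(N^{-3\epsilon/2}).$$
So $I$ changes by at most a factor two, with overwhelming probability. Initially $2\rho-z_0=(1+\rho m)^2/m$ and $\eta_0\le C(1-\rho)\sqrt\eta$, whence $I\le C\sqrt\eta\,(1-\rho)^{-3}$. At the final time $|\langle\psi,\psi'\rangle|^2\le2\eta I$. This proves (13).

Now interpolate by $\sqrt{1-\tau}\,H+\sqrt\tau\,H^B$ on each block. Only the correlations $\rho=(1-\tau)\,u\cdot v$ between different blocks vary, and for these $1-\rho\ge c(\tau+N^{-1/3+2\gamma})$. Gaussian integration by parts gives
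$$|\partial_\tau\mathbb E\Phi|\le N^{1/3}\,\mathbb E\sum_{u,v}|\partial_u\partial_v\Phi|\,|\langle\psi(u),\psi(v)\rangle|^2,$$
where $u,v$ lie in different blocks. To justify it, smooth $\lambda_{\max}$ first and use that it is almost surely simple. By (13), the integral over $\tau$ is $O(N^{-4\gamma+\epsilon})$. ∎

Within a block we need to know how quickly an excursion is forgotten. This involves only two parameter values, so the free fermions of ref. [3] are available.

**Lemma 3.** *Let $u\cdot v>0$ and $\delta={\rm dist}(u,v)$. There is $c>0$, independent of $\gamma$, such that*
$$\mathbb P(\mathcal K_+\text{ at }v\mid\mathcal K_+\text{ at }u)\le C(e^{-cx\delta^2}+N^{-c}), \tag{14a}$$
$$\mathbb P(\mathcal K_-\text{ at }v\mid\mathcal K_-\text{ at }u)\le C(e^{-cs^{5/2}\delta^2}+N^{-c}), \tag{14b}$$
$$\mathbb P(\mathcal K_+\text{ at }u,\ \mathcal K_-\text{ at }v)\le CN^{-d/6-c}. \tag{14c}$$

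*Proof.* The two spectra are distributed as the states $\mathbf a(0),\mathbf a(t)$ of the stationary Dyson process with noise $\sqrt2\,dB_j$, where $t=-N^{1/3}\log(u\cdot v)\ge\delta^2/2$. For a 1-Lipschitz function $g$ and $0\le\tau\le t$, the Lyons–Zheng decomposition [17] reads
$$2g(\mathbf a(\tau))-2g(\mathbf a(0))=\mathcal M_\tau-(\hat{\mathcal M}_t-\hat{\mathcal M}_{t-\tau}).$$
Here $\mathcal M$ and $\hat{\mathcal M}$ are martingales for the forward and reversed processes, with brackets at most $2t$.

Take $g={\rm dist}(\cdot,\mathcal K)$, and let $\lambda$ be a lower bound for the Dirichlet spectrum of the generator in $\{g<D\}$. Paths from $\mathcal K$ to $\mathcal K$ that stay in this region have probability at most $e^{-\lambda t}\mathbb P(\mathcal K)$. On any other such path, one of the martingales exceeds $D/2$ in modulus. We estimate $\mathcal M$ conditionally on $\mathbf a(0)$ and $\hat{\mathcal M}$ conditionally on $\mathbf a(t)$, and find
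$$\mathbb P(\mathbf a(0),\mathbf a(t)\in\mathcal K)\le\mathbb P(\mathcal K)\big(e^{-\lambda t}+Ce^{-cD^2/t}\big).$$
By the spectral theorem the left side decreases in $t$. It is therefore at most
$$C\,\mathbb P(\mathcal K)\exp\big(-c\min(\lambda t,D\sqrt\lambda)\big). \tag{15}$$

Multiplication by the ground state turns minus the generator into the Hamiltonian of $N$ free fermions, in oscillator levels of spacing $N^{-1/3}$. A normalized state with one-particle density matrix $0\le\Gamma\le1$ has excitation energy
$$N^{-1/3}\Big[\sum_{j\ge N}(j-N+\tfrac12)\Gamma_{jj}+\sum_{j<N}(N-j-\tfrac12)(1-\Gamma_{jj})\Big]. \tag{16}$$
We bound this from below for states supported in $\{g<D\}$. Here $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm.

For $\mathcal K_+$ take $D=x/2$. Let $\chi$ be the indicator of $(x/2,\infty)$, and let $\Pi$ project on the levels $j<N+xN^{1/3}/4$. This Fermi sea has its edge near $x/4$, so $\|\Pi\chi\|_2\to0$ by (7). At least one particle lies above $x/2$, and hence
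$$1\le\|\Gamma^{1/2}\chi\|_2\le\|\Pi\chi\|_2+\big({\rm Tr}(1-\Pi)\Gamma\big)^{1/2}.$$
By (16) we may take $\lambda=cx$.

For $\mathcal K_-$ take $D^2=c_0s^{7/2}$. Let $\chi$ be the indicator of $(-3s/4,\infty)$, and let $\Pi$ project on the levels $j<N-sN^{1/3}/2$. The edge is now near $-s/2$, so $\|\Pi\chi\|_2^2\ge cs^{3/2}$ by (7). Since $g^2=\sum_j\max(a_j+s,0)^2$, we have ${\rm Tr}\,\chi\Gamma\le16c_0s^{3/2}$. Moreover,
$$\|\Pi\chi\|_2\le\|\Pi\Gamma\chi\|_2+\|\Pi(1-\Gamma)\chi\|_2\le({\rm Tr}\,\chi\Gamma)^{1/2}+\big({\rm Tr}\,\Pi(1-\Gamma)\big)^{1/2}.$$
For small $c_0$ this forces ${\rm Tr}\,\Pi(1-\Gamma)\ge cs^{3/2}$, so we may take $\lambda=cs^{5/2}$.

In both cases $D\sqrt\lambda\ge c\log N$, and (15) gives (14a,b). For $t\ge\sqrt x$, (14c) follows from these and the Cauchy–Schwarz inequality for the semigroup. For $t\le\sqrt x$, the decomposition with $g=a_1$ gives the bound $C(p_++p_-)e^{-cx^2/t}$, which suffices. ∎

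We next describe the spectrum during a deep excursion. Let $\mathbb P_u$ and $\mathbb E_u$ denote conditioning on $\mathcal K_\pm$ at $u$. For related Bessel asymptotics near the largest eigenvalue, see ref. [18].

**Lemma 4.** *Conditionally on $\mathcal K_-$, the numbers $b_j=(-s-a_j)/\ell_-$ converge in finite-dimensional distributions to the ordered points of the determinantal process on $\mathbb R_+$ with kernel $K_B$. For each fixed $L\ge1$ and large $N$,*
$$\mathbb E_u\,|\ell_-\,r_u(-s+L\ell_-)|^2\le C/L . \tag{17}$$

*Proof.* Let $\chi$ be the indicator of $(-s,\infty)$. The conditioned process is determinantal with kernel $K_N^s=K_N+K_N\chi(1-\chi K_N\chi)^{-1}\chi K_N$. By (7) and the resolvent bound below (8), it differs from its Airy analogue $K^s$ by $N^{-1/5+o(1)}$.

Put $h=K^s(-s,-s)$, $Q=(1-K_{\rm Ai}\chi)^{-1}{\rm Ai}$ and $P=(1-K_{\rm Ai}\chi)^{-1}{\rm Ai}'-hQ$. Let $q=Q(-s)$ and $\dot q=P(-s)$. The equations of Tracy and Widom [1] take the form
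$$K^s(y,z)=\frac{Q(y)P(z)-P(y)Q(z)}{y-z},$$
$$Q'=P+qK^s(y,-s),\qquad P'=(y+q^2)Q+\dot qK^s(y,-s).$$
Furthermore $h=\dot q^2+sq^2-q^4\sim s^2/4$ and $q^2\sim s/2$, so $\dot q=O(s)$.

Regard $\phi=Q/q$ and $\omega=\dot qQ-qP$ as functions of $b=h(-s-y)$. Then $\phi(0)=1$, $\omega(0)=0$, and
$$\omega'=-\Big(1+\frac{q^2b}{h^2}\Big)\phi+\frac{\dot q}{qh}\omega,\qquad\phi'=\frac\omega b-\frac{\dot q}{qh}\phi+\frac\omega{q^2h}. \tag{18}$$
All coefficients containing $h$ tend to zero. Apply Gronwall's inequality to the integral equations for $\phi$ and $\omega/b$. It gives $\phi\to J_0(2\sqrt b)$ and $\omega\to-\sqrt bJ_1(2\sqrt b)$, locally uniformly in $\mathbb C$. Therefore
$$h^{-1}K^s=\frac{\phi(b)\omega(b')-\omega(b)\phi(b')}{b-b'}\longrightarrow K_B(b,b'),$$
which proves the first assertion.

For $z>-s$, integrate the vector field $\sum_j(z-a_j)^{-1}\partial_j$ by parts against the eigenvalue density on $\mathcal K_-$. The boundary term yields
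$$\mathbb E_u\big[r_u(z)^2-N^{-1/3}z\,r_u(z)-z\big]=\frac{K_N^s(-s,-s)}{z+s}.$$
At $z=-s+L\ell_-<0$ this gives (17). ∎

We can now find the shape of an excursion. Let $\mathcal E$ be a standard exponential variable and $g$ a standard Gaussian vector in $\mathbb R^d$. Let $G_1,\dots,G_d$ be infinite GUE arrays with entries of variance one, and let $(b_j)$ be the Bessel points. All are independent. Define the convex sets
$$S_+=\{w\in\mathbb R^d:\ \mathcal E+g\cdot w-|w|^2/2\ge0\}, \tag{19a}$$
$$S_-=\Big\{w\in\mathbb R^d:\ \sum_\alpha w_\alpha G_\alpha\le{\rm diag}(b_1,b_2,\dots)\Big\}. \tag{19b}$$
The inequality in (19b) is imposed on every finite corner. Its diagonal entries alone show that $S_-$ is almost surely bounded.

**Lemma 5.** *Let $\gamma$ be small and $1\le D\le N^{3\gamma}$. Under $\mathbb P_u$, the variable*
$$\ell_\pm^{-d}\,{\rm vol}\{v:\ {\rm dist}(u,v)\le D,\ \mathcal K_\pm\text{ holds at }v\}$$
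*converges in law to the Lebesgue measure $|S_\pm|$, uniformly in $u$ and $D$.*

*Proof.* For ${\rm dist}(u,v)\le1$ put $\rho=u\cdot v$, $\xi=N^{1/6}(v/\rho-u)$ and $\delta=|\xi|$. Write the tangential part of $\xi$ as $\ell w$. Its normal part is $O(N^{-1/6}\delta^2)$, and the volume element is $(1+o(1))\ell^ddw$.

Work in the eigenbasis of $H(u)$. Since $\xi\perp u$, the matrix $G=\sqrt NH(\xi)$ is $\delta$ times a standard GUE matrix, independent of $H(u)$. On any fixed corner it equals $\ell\sum w_\alpha G_\alpha+O_\prec(N^{-1/6})$. We have exactly
$$A(v)=\rho\,(A(u)+G-\sigma),\qquad\sigma=2N^{2/3}(\rho^{-1}-1)=\delta^2N^{1/3}+O(\delta^4). \tag{20}$$
Let $\Lambda=a(v)/\rho$, and let $\Lambda_m$ be the top eigenvalue of the $m\times m$ corner of $A(u)+G$. Let $\mathcal F$ be generated by this corner and $H(u)$. Denote the other blocks of $G$ by $\delta V$ and $\delta G'$, and put $A'={\rm diag}(a_j)_{j>m}$.

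*An upper bound.* For $y>a_{m+1}$ and $R=(y-A')^{-1}$,
$$\mathbb E[\Lambda\mid\mathcal F]\le\max(\Lambda_m,y)+\delta^2\Big({\rm Tr}R-N^{1/3}+(m+1)\sqrt{{\rm Tr}R^2}+O(1)\Big). \tag{21}$$
To see this, write $\Lambda+\sigma$ as a maximum over unit vectors $(p,q)\in\mathbb C^m\times\mathbb C^{N-m}$. By the Sudakov–Fernique inequality with common means [19], its expectation can only increase if $\langle q,G'q\rangle$ is replaced by $2|q|\,{\rm Re}\langle q,g'\rangle$, with $g'$ an independent standard complex Gaussian vector. The required comparison of increments is
$$|q|^4+|\tilde q|^4-2|\langle q,\tilde q\rangle|^2\le2\big||q|q-|\tilde q|\tilde q\big|^2 .$$
The random term is now $2\delta\,{\rm Re}\langle q,\tilde V\tilde p\rangle$, where $\tilde V=(V,g')$ and $\tilde p=(p,|q|)$ is a unit vector. It is at most $\langle q,(y-A')q\rangle+\delta^2\|\tilde V^*R\tilde V\|$. Finally, $\mathbb E\|\tilde V^*R\tilde V-{\rm Tr}R\|_2^2=(m+1)^2{\rm Tr}R^2$, which gives (21).

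*A lower bound.* Let $A''=A'+\delta G'-\sigma$. Let $p$ be the top eigenvector of the corner. Then $g''=Vp$ is standard Gaussian and independent of $\mathcal F$ and $A''$. If ${\rm Im}\,z\ge1$ and $\Lambda\le{\rm Re}\,z$, the Schur complement gives
$$\Lambda+\sigma-\Lambda_m\ge\delta^2\langle g'',(\Lambda-A'')^{-1}g''\rangle\ge\delta^2\,{\rm Re}\langle g'',(z-A'')^{-1}g''\rangle .$$
Using interlacing and (20), we obtain
$$\Lambda\ge\Lambda_m+\delta^2\big(\rho\,{\rm Re}\,r_v(\rho z)+\Xi-Cm\big). \tag{22}$$
Here $\Xi$ is a centred quadratic form in $g''$. Its coefficients are at most $1/{\rm Im}\,z$, and their squares sum to at most $C(|r_v(\rho z)|+m)/{\rm Im}\,z$.

We apply these bounds first for $|w|\le w_0$, with $w_0$ fixed. By (8), the estimate (6) remains valid under $\mathbb P_u$, at both $u$ and $v$.

*High excursions.* Take $m=1$. By (8), $(a_1-x)/\ell_+$ converges to $\mathcal E$. By (6), the functions $x^{-1/2}r_u(xz)$ and $x^{-1/2}r_v(xz)$ tend in probability to $-\sqrt z$ in a sector. They map the upper half-plane into the lower one, so by Vitali's theorem the convergence is locally uniform in the upper half-plane.

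The inequality $\det[K_N(y_i,y_j)]_{2\times2}\le K_N(y_1,y_1)K_N(y_2,y_2)$ gives $\mathbb P_u(a_2>x/2)\to0$. After the pole at $a_1$ is removed, the convergence for $r_u$ therefore extends to real $z>1/2$. For small fixed $\eta$ and $y=(1-\eta)x$, it follows that
$${\rm Tr}R-N^{1/3}=-\sqrt x\,\big(\sqrt{1-\eta}+o(1)\big),\qquad{\rm Tr}R^2=O(x^{-1/2}).$$
Take $z=(1+\eta+i\eta)x$ in (22), and set $\Delta=(\Lambda-\Lambda_1+\delta^2\sqrt x)/\ell_+$. With probability tending to one, $\mathbb E[\Delta\mid\mathcal F]\le C\eta$ and $\Delta\ge-C\eta$. If $\Lambda>{\rm Re}\,z$, the second inequality is immediate.

*Deep excursions.* Take $L$ large, $m=\lceil L^{2/3}\rceil$ and $y=-s-L\ell_-$. Applying (17) at $L$ and $2L$ and subtracting, we find that $\Sigma=\sum_j(b_j+L)^{-2}$ is $O(L^{-3/2})$ in probability. In particular, $b_{m+1}>2L$ with probability close to one. On this event
$$\ell_-({\rm Tr}R-N^{1/3})\le\ell_-r_u(-s+L\ell_-)+6L\Sigma,\qquad\ell_-^2\,{\rm Tr}R^2\le9\Sigma .$$
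Also $\Lambda_m\ge a_1+G_{11}>y$ with probability close to one. For $\Delta=(\Lambda-\Lambda_m)/\ell_-$, (21) thus gives $\mathbb E[\Delta\mid\mathcal F]\le O(L^{-1/12})$ in probability.

In (22) take $z=is$. Then (6) gives $|r_v(\rho z)|\le C\sqrt s$, and Bernstein's inequality controls $\Xi$. For every $v$ within distance one of $u$,
$$\mathbb P_u\big(\Lambda<\min(0,\Lambda_m-C\sqrt s\,\delta^2)\big)\le e^{-cs}. \tag{23}$$
For $|w|\le w_0$ this implies $\Delta\ge-o(1)$ in probability.

*The volume near $u$.* In both cases ${\rm Var}(\Delta\mid\mathcal F)\le2w_0^2$, by the Gaussian Poincaré inequality. So the lower bound in probability controls the mean of the negative part of $\Delta$. The upper bound on the mean then controls its positive part. Hence $\Delta\to0$ in probability, as $N\to\infty$ and then $\eta\to0$ or $L\to\infty$.

Thus $(a(v)-x)/\ell_+$ is approximated by the function in (19a). Likewise $(-s-a(v))/\ell_-$ is approximated by the least eigenvalue of the $m\times m$ corner of ${\rm diag}(b)-\sum w_\alpha G_\alpha$. Each approximating function $F$ is concave, and $F(0)>0$ does not depend on $m$. For $\epsilon<F(0)$,
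$$\{F>-\epsilon\}\subset\frac{F(0)+\epsilon}{F(0)-\epsilon}\,\{F>\epsilon\}.$$
By this inclusion and Fubini's theorem, the excursion volume inside $|w|\le w_0$ converges to that of $S_\pm$.

*The remaining volume.* For high excursions, (14a) bounds the expected rescaled volume outside $|w|\le w_0$ by
$$C\int_{|w|>w_0}e^{-c|w|^2}dw+N^{3d\gamma-c+o(1)}.$$
This is small for large $w_0$ and small $\gamma$.

For deep excursions, (14b) similarly disposes of distances above $1/s$. For the intermediate distances, choose $m$ and then $w_0$ large. With probability close to one,
$$b_m\le w_0/4,\qquad\max_{j\le m}\sum_\alpha w_\alpha(G_\alpha)_{jj}\ge|w|\quad\text{for all }w .$$
On this event $\Lambda_m\ge-s+\delta/2$ whenever $|w|\ge w_0$. Since $\sqrt s\,\delta^2=o(\delta)$ for $\delta=O(1/s)$, (23) shows that these $v$ contribute an expected volume $O(e^{-cs})=o(\ell_-^d)$ on that event. ∎

The frequency of excursions is determined by their mean inverse volume. This can be computed by integral geometry, and the answer has the form of a Gaussian kinematic formula [20].

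**Lemma 6.** *The function $T$ is entire, and $\mathbb E|S_\pm|^{-1}=c_\pm$.*

*Proof.* The set $S_+$ is a ball whose squared radius $2\mathcal E+|g|^2$ is chi-squared with $d+2$ degrees of freedom. This gives $(2\pi)^{-d/2}$.

For $S_-$ we use a finite model. Let $\mu_n$ be the measure $Ce^{-{\rm Tr}W/n}dW$ on all $n\times n$ Hermitian matrices, normalized to give mass one to the cone $W\ge0$. Sample $W$ from the cone. Let $G^0_\alpha$ be independent traceless GUE matrices, and put
$$S_n=\Big\{w:\ \sum_\alpha w_\alpha G_\alpha^0\le W\Big\}.$$

The eigenvalues $b_j$ of $W$ form a Laguerre ensemble, whose kernel $\hat K_n$ tends to $K_B$ locally uniformly in $\mathbb C^2$ [21]. Integration by parts with the field $\sum_jb_j(b_j+L)^{-1}\partial_j$ gives $\mathbb E\big(\sum_j(b_j+L)^{-1}\big)^2\le1/L$. So the sequence $(1/b_j)$ converges in law in the space of summable sequences. Hence the operators $W^{-1/2}G_\alpha^0W^{-1/2}$ converge jointly in law in Hilbert–Schmidt norm, and $|S_n|\to|S_-|$ in law.

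Each slice $\mathcal D$ of the cone at fixed trace is a convex body on which $\mu_n$ has constant density. Integrating along the planes spanned by the $G^0_\alpha$, we get
$$\int_{\mathcal D}\frac{dW}{|S_n|}=\partial_{t_1}\cdots\partial_{t_d}\Big|\mathcal D+\sum_\alpha t_\alpha[0,G_\alpha^0]\Big|\ \Big|_{t=0}.$$
The right side is a multiple of a mixed volume, so it is linear in the support function of each segment [20]. The mean support function of a standard Gaussian segment is that of the ball of radius $(2\pi)^{-1/2}$. Therefore
$$\mathbb E|S_n|^{-1}=(2\pi)^{-d/2}\,T_n^{(d)}(0), \tag{24}$$
where $T_n(\nu)$ is the $\mu_n$-measure of the cone enlarged by the traceless Hilbert–Schmidt ball of radius $\nu$.

Let $W_-$ be the negative part of $W$. The enlarged cone lies in $\{\|W_-\|_2\le\nu\}$. Splitting by the number of negative eigenvalues shows that the measure of this set is (2b) with $\hat K_n$ in place of $K_B$. By Hadamard's inequality it tends to $T(\nu)$.

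Conversely, suppose $\|W_-\|_2\le\nu'<\nu$. On $\{W\ge-\nu\}$ the measure $\mu_n$ is $e^\nu$ times a shifted Laguerre law. So, outside a set of measure $o(1)$, at most $\sqrt n$ eigenvalues are negative and at least $n/2$ exceed one. Add $W_-$, and remove its trace evenly from the latter eigenvalues. This moves $W$ into the cone by a traceless matrix of norm at most $\nu'+o(1)$.

Thus $T_n(\nu)\to T(\nu)$ for all $\nu>0$. By Steiner's formula $T_n$ is a polynomial with nonnegative coefficients. Hence $T$ is entire and $T_n^{(d)}(0)\to\kappa_d$.

It remains to check that $|S_n|^{-1}$ is uniformly integrable. Let $F(w)=\lambda_{\min}(W-\sum w_\alpha G_\alpha^0)$ and $F^*=\max F$. Morrey's inequality for the positive part of $F$ gives
$$(F^*)^{2d}|S_n|^{-2}\le C|S_n|^{-1}\int_{S_n}|\nabla F|^{2d}.$$
Given the plane through $W$, the matrix $W$ is uniform on the intersection of that plane with the cone. The right side therefore has mean $C\,\mathbb E|\nabla F(0)|^{2d}\le C'$.

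The weight $|S_n|^{-1}$ counts each plane once, so shifting $W$ by $\eta$ shows that $\mathbb E[|S_n|^{-1};F^*>\eta]=e^{-\eta}\,\mathbb E|S_n|^{-1}$. Consequently
$$\mathbb E\big[|S_n|^{-1};\ |S_n|<\epsilon\big]\le C\eta+C\eta^{-2d}\epsilon ,$$
which is the required uniform integrability. ∎

For $B\subset M$, let $B^1$ denote its neighbourhood of radius one in $M$.

**Lemma 7.** *For each $\eta>0$ and large $N$, uniformly in Borel sets $B$ and in bounded real $y$,*
$$\mathbb P\Big(\sup_BY_\pm>y\Big)\le\frac{(e^{-y}+\eta)\,{\rm vol}\,B+C_\eta\,{\rm vol}(B^1\setminus B)}{{\rm vol}\,M}. \tag{25a}$$
*If $B$ has diameter at most $N^{3\gamma}$, then also*
$$\mathbb P\Big(\sup_BY_\pm>y\Big)\ge(e^{-y}-\eta)\,\frac{{\rm vol}\,B}{{\rm vol}\,M}. \tag{25b}$$

*Proof.* By (3c) and (8), $\mathbb P(Y_\pm(u)>y)\sim e^{-y}\ell^d/(c_\pm{\rm vol}\,M)$. Let $\mathcal V={\rm vol}\{v\in B:Y_\pm(v)>y\}$. Then
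$$\mathbb P(\mathcal V>0)=\int_B\mathbb E\big[\mathcal V^{-1};\,Y_\pm(u)>y\big]\,du .$$
Lemma 5 with $D=N^{3\gamma}$, Lemma 6 and Fatou's lemma give (25b).

For (25a) we must exclude very narrow excursions. Here we use the Gaussian level gradients of ref. [3], in the exact form
$$\nabla a(u)=((G_\alpha)_{11})_{\alpha\le d}.$$
This is a standard Gaussian vector *independent of $H(u)$*.

Fix small $\epsilon,\nu>0$. Let $f$ be $(Y_\pm-y+\epsilon)/\epsilon$ truncated to $[0,1]$, and let $\mathcal V'$ be the volume of $\{f>0\}$ in $B^1$. If $Y_\pm(u)>y$ at some $u\in B$, Morrey's inequality on the ball of radius $\nu\ell$ about $u$ gives
$$1\le C(\nu\ell)^{-d}\,\mathcal V'+C(\nu\ell)^d\int_{B^1}|\nabla f|^{2d}.$$
By the independence just noted, the last term exceeds $1/2$ with probability at most $C\nu^d\epsilon^{-2d}\,{\rm vol}\,B^1/{\rm vol}\,M$. Otherwise $\mathcal V'\ge c(\nu\ell)^d$, and this has probability at most
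$$\int_{B^1}\mathbb E\Big[\frac1{\max(\mathcal V',c(\nu\ell)^d)};\ Y_\pm(u)>y-\epsilon\Big]du .$$
For $u\in B$, Lemma 5 with $D=1$ and Lemma 6 bound the integrand by $(e^{\epsilon-y}+o(1))/{\rm vol}\,M$. On $B^1\setminus B$ it is at most $C\nu^{-d}/{\rm vol}\,M$. Choosing first $\epsilon$ and then $\nu$ small gives (25a). ∎

We have now reached our main result.

**Theorem.** *Under the assumptions stated before Eq. (1), for all continuous real functions $y_\pm$ on $M$,*
$$\lim_{N\to\infty}\mathbb P\big(Y_\pm(u)\le y_\pm(u)\text{ for all }u\in M\big)=\exp\Big(-\frac1{|M|}\int_M\big(e^{-y_+}+e^{-y_-}\big)\Big). \tag{26}$$
*The integral is taken with the undilated volume. In particular, $\max_MY_+$ and $\max_MY_-$ converge jointly to independent Gumbel variables $\mathcal G_+,\mathcal G_-$, with distribution function $\exp(-e^{-y})$.*

*Proof.* The right side of (26) is continuous under $y\to y\pm\eta$. By (10) and Lemma 1, we may therefore assume that the matrices are Gaussian. By (25a), the complement of the blocks may be discarded. By (10) and Lemma 2, the blocks may be taken independent.

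It remains to evaluate $\prod_B(1-\pi_B)$, where $\pi_B$ is the probability that $\mathcal C(B,y)$ fails. On each block $y_\pm$ is constant up to $o(1)$. Lemma 7 gives $\max_B\pi_B\to0$. It also shows that the probabilities of a violation of sign $\pm$, summed over the blocks, tend to $|M|^{-1}\int_Me^{-y_\pm}$.

Finally we show that blocks with violations of both signs are negligible. Fix a small $\epsilon>0$ and then a large $n$. Since $\nabla a$ is Gaussian, the probabilities of $\int_{B^1}|\nabla a|^n>N^{\epsilon n}$ sum to $o(1)$. Outside this event, Morrey's inequality gives $|a(u)-a(v)|\le CN^\epsilon{\rm dist}(u,v)^{1/2}$ for $u\in B$ and ${\rm dist}(u,v)\le1$.

A violation then persists, with the threshold lowered by one, on a ball of radius $N^{-3\epsilon}$. By (14c) and Markov's inequality, the probabilities of double violations sum to at most
$$o(1)+CN^{6d\epsilon}\sum_B({\rm vol}\,B^1)^2N^{-d/6-c}\le o(1)+CN^{6d\epsilon+3d\gamma-c}.$$
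This tends to zero for small $\epsilon$ and $\gamma$. Hence $\sum_B\pi_B\to|M|^{-1}\int_M(e^{-y_+}+e^{-y_-})$, and (26) follows. ∎

The constants $\kappa_d$ are easy to evaluate, because the $n$th term of (2b) is $O(\nu^{n^2})$. We have $K_B(-y,-y)=1+y+y^2/2+5y^3/36+\cdots$, and the $2\times2$ determinant begins with $(y_1-y_2)^2/12$. Hence
$$\kappa_1=\kappa_2=\kappa_3=1,\qquad\kappa_4=\frac7{12}+\frac\pi8 . \tag{27}$$

When $M$ is the whole sphere, $\lambda_{\max}(H(u))$ is the support function of the convex body $\{({\rm Tr}\,\varrho H_\alpha)_{\alpha\le k}:\varrho\ge0,\ {\rm Tr}\,\varrho=1\}$. This is the convex hull of the joint numerical range. The theorem gives the joint limit law of its circumradius and inradius about the origin, for every fixed $k\ge2$.

As a particular application, let $X$ have independent centred complex entries with $\mathbb E|X_{ij}|^2=1/N$, $\mathbb EX_{ij}^2=0$ and $\mathbb E|\sqrt NX_{ij}|^n\le C_n$. These are the assumptions of ref. [6]. The matrices $H_1=(X+X^*)/\sqrt2$ and $H_2=i(X-X^*)/\sqrt2$ satisfy our hypotheses, and $H(\cos\varphi,\sin\varphi)=\sqrt2\,{\rm Re}(e^{i\varphi}X)$. We take $d=1$ and $|M|=2\pi$ in (3c) and obtain, jointly in distribution,
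$$\frac43\Big[\sqrt2N^{2/3}(r_{\rm out}-\sqrt2)\Big]^{3/2}-\frac16\log N+\frac23\log\log N+\frac12\log2\pi\ \longrightarrow\ \mathcal G_+, \tag{28a}$$
$$\frac1{12}\Big[\sqrt2N^{2/3}(\sqrt2-r_{\rm in})\Big]^3-\frac16\log N-\frac58\log\log N-\zeta'(-1)-\log\frac{\sqrt\pi}{2^{5/6}}\ \longrightarrow\ \mathcal G_- . \tag{28b}$$
Keeping only the leading terms, we recover the results of Bao and Cipolloni:
$$r_{\rm out}-\sqrt2\sim\frac{(\log N)^{2/3}}{4\sqrt2\,N^{2/3}},\qquad\sqrt2-r_{\rm in}\sim\frac{(\log N)^{1/3}}{2^{1/6}N^{2/3}} .$$
To our knowledge, Eqs. (28) are new even for the complex Ginibre ensemble.

In conclusion, we have found the limiting law of the highest and lowest positions reached by the top level of a linear family of Wigner matrices. The family has unitary symmetry and bounded moments, and the parameter ranges over a fixed closed manifold. The manifold enters only through its dimension and its volume in the metric defined by the mean square level gradient. The rescaling that makes local correlations universal thus controls the global extremes as well. Real matrices, and a number of parameters growing with $N$, are not covered by our proof.
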